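# Stable Points and Variance Functions of Wavelet Estimators

Claude

*Autonomous unpublished manuscript*

At resolution level $m$, the normalized variance of a linear wavelet regression estimator at a point $t$ is asymptotically $w^2(2^mt)$, where $w^2$ is a periodic function attached to the wavelet. We ask where this sequence converges and how much $w^2$ reveals about the wavelet. We consider real, continuous, compactly supported orthonormal scaling functions that reproduce linear functions. For each of them the sequence diverges at every irrational point, and the points of convergence form finitely many cosets of the dyadic rationals. Conversely, every finite union of such cosets that contains 0 and is invariant under doubling occurs, for a wavelet of any prescribed finite smoothness. Neither symmetrization nor averaging over finitely many rational shifts restores convergence at an irrational point. We also prove that the restriction of $w^2$ to any interval determines the scaling function up to an integer translation, although multiples of the functions $w^2-1$ approximate every continuous periodic function of mean zero.

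KEY WORDS: Asymptotic variance; Cycle spinning; Lacunary sequences; Multiresolution analysis; Nonparametric regression.

## 1. INTRODUCTION

A kernel smoother has, under mild conditions, a single normal limit law at each point. Wavelet smoothers behave differently, because their weights depend on the position of the point in a dyadic grid. Consider the model $Y_i=r(i/n)+\varepsilon_i$, $i=1,\dots,n$, with iid errors of mean zero and variance $\sigma^2\in(0,\infty)$. Antoniadis, Grégoire, and McKeague (1994) introduced the estimator

$$\hat r(t)=\sum_{i=1}^nY_i\int_{(i-1)/n}^{i/n}2^mE(2^mt,2^ms)\,ds,\qquad E(u,v)=\sum_{k\in\mathbb Z}\varphi(u-k)\varphi(v-k),\tag{1}$$

where $\varphi$ is a scaling function. They found that the leading term of its variance is $\sigma^22^mn^{-1}w^2(2^mt)$, with

$$w^2(u)=\int E(u,v)^2\,dv=\sum_k\varphi(u-k)^2 .$$

We call $w^2$ the *variance function*, and we call $t$ a *stable point* if $w^2(2^mt)$ converges as $m\to\infty$.

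Dyadic rationals are stable. At any other point $2^mt$ fails to converge modulo 1, and Antoniadis et al. identified this as a source of instability. But divergence of $2^mt$ does not imply divergence of $w^2(2^mt)$. The orbit might accumulate on a Cantor set inside a level set of $w^2$, and little is known about the level sets of such functions. So which sets are the stable sets of wavelet estimators? And to what extent can the variance function be chosen by choosing the wavelet?

Hall and Patil (1995) described the oscillations of bias and variance and their effect on the integrated error. Work on confidence bands has examined the maximum of $w^2$ for particular bases. Giné and Nickl (2010) and Giné, Güntürk, and Madych (2011) treated spline wavelets, and Bull (2013) treated Daubechies wavelets and symlets of orders 6 to 20 by validated computation. The closest general result that we know is geometric. Feng and Käenmäki (2018, thm. B) proved that a compact algebraic surface contains no nontrivial self-affine set. Their argument, applied to the curve traced by the translates of $\varphi$, shows that $w^2$ is nonconstant and hence that *almost* every point is unstable. We borrow their device of extracting a finite spanning set from a sequence of polynomials of bounded degree. Our results cover every point, have an exact converse, and compare different wavelets.

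Section 2 fixes the class of kernels. Stable sets are characterized in Section 3, and variance functions are studied in Section 4. Section 5 gives examples. The proofs are in Section 6, with an approximation theorem for filters left to the Appendix.

## 2. SOME BACKGROUND ON WAVELET KERNELS

Write $\mathbb T=\mathbb R/\mathbb Z$, $\mathbb D$ for the dyadic rationals, $\|x\|$ for the distance from $x$ to $\mathbb Z$, and $e(x)=e^{2\pi ix}$. The Fourier transform is $\hat\varphi(\xi)=\int\varphi(x)e(-x\xi)\,dx$.

**Definition 2.1.** A real, continuous, compactly supported function $\varphi$ with $\int\varphi=1$ is an *admissible scaling function* if its integer translates are orthonormal, if $\varphi(x)=\sum_kc_k\varphi(2x-k)$ for a finite filter $(c_k)$, and if the kernel $E$ reproduces polynomials of degree at most 1.

The last requirement is automatic when $\varphi\in C^1$. The Daubechies functions ${}_N\varphi$, $N\ge2$, are admissible (see Daubechies 1992 for these facts). Our first theorem holds for a wider class of kernels.

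**Definition 2.2.** A *wavelet kernel* is a function
$$K(u,v)=\sum_{i=1}^I\sum_{k\in\mathbb Z}f_i(u-k)f_i^*(v-k),$$
with $f_i,f_i^*$ real, continuous, and compactly supported, such that

(a) the space $V$ of all locally finite sums $\sum_{i,k}b_{ik}f_i(\cdot-k)$ contains $f(\cdot/2)$ whenever it contains $f$, and

(b) $\int K(u,v)\,dv=1$ and $\int vK(u,v)\,dv=u$ for all $u$.

Its estimator is (1) with $K$ in place of $E$, and its variance function is $w^2(u)=\int K(u,v)^2dv$. This function is continuous, positive, and 1-periodic.

The class is closed under affine combinations and under the reflection $K(-u,-v)$. It is also closed under the shift $K(u+s,v+s)$ for rational $s$: if $s$ has denominator $Q$, add all the $f_i(\cdot+j/Q)$, $0\le j<Q$, to the generators of $V$. It thus contains the linear form of cycle spinning (Coifman and Donoho 1995) with any fixed finite set of rational shifts.

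## 3. STABLE POINTS

A *cycle set* is a finite set $F\subset\mathbb T$ with $0\in F$ and $2F=F$. Its elements are fractions with odd denominators. The set $F+\mathbb D$ consists of the real $t$ such that $2^mt\in F$ modulo 1 for some $m\ge0$.

**Theorem 3.1.** *For every wavelet kernel there are a cycle set $F$ and a number $\delta>0$ with the following properties.*

*(a) If $t\in F+\mathbb D$, then $w^2(2^mt)$ is eventually constant.*

*(b) If $t\notin F+\mathbb D$, then $\limsup_m|w^2(2^{m+1}t)-w^2(2^mt)|\ge\delta$.*

*(c) If $t$ is irrational, then $w^2(2^mt)$ has infinitely many accumulation points.*

Thus the stable set is $F+\mathbb D$, and the oscillation at all other points is bounded away from zero. Wavelets of a given support length generally form continuous families, but only finitely many cycle sets occur among them.

**Theorem 3.2.** *For each $L$ there is an odd integer $Q_L$ such that $Q_Lt\in\mathbb D$ whenever $t$ is stable for an admissible scaling function supported in an interval of length at most $L$.*

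When the support length is free, there is no restriction on $F$.

**Theorem 3.3.** *For every cycle set $F$ and every integer $q\ge1$, some admissible scaling function of class $C^q$ has stable set exactly $F+\mathbb D$.*

For instance, there are smooth wavelets whose stable points are exactly those with $3t\in\mathbb D$. These include $t=\frac13$, which Antoniadis et al. (1994) used to illustrate oscillation.

### 3.1 Limit Laws

**Corollary 3.4.** *Let $\hat r$ be based on a wavelet kernel, let $r$ be Lipschitz of order $\gamma>0$, and let $0<t<1$. Suppose that $m=m(n)$ takes every large integer value, $n2^{-m}\to\infty$, and $n2^{-m(2\gamma+1)}\to0$. Put $Z_n=\sqrt{n2^{-m}}(\hat r(t)-r(t))$. Then $Z_n/w(2^mt)$ converges in distribution to $N(0,\sigma^2)$. The sequence $Z_n$ itself converges in distribution if and only if $t\in F+\mathbb D$. At every irrational $t$ it has infinitely many subsequential limit laws.*

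### 3.2 Symmetrized Estimators

Antoniadis et al. (1994, sec. 3.2) proposed mixing $\hat r$ with its time reversal, using weights $t$ and $1-t$. At a given $t$ this is the estimator with wavelet kernel $tE(u,v)+(1-t)E(-u,-v)$. Under the conditions of Corollary 3.4, it too has infinitely many limit laws at every irrational point.

## 4. VARIANCE FUNCTIONS

The variance function is the diagonal $E(u,u)$ of the kernel. Any piece of this diagonal determines the whole kernel.

**Theorem 4.1.** *Let $\varphi$ and $\tilde\varphi$ be admissible, with variance functions $w^2$ and $\tilde w^2$. If $w^2=\alpha\tilde w^2+\beta$ on some nondegenerate interval, for constants $\alpha$ and $\beta$, then $\tilde\varphi$ is an integer translate of $\varphi$.*

In particular, suppose that the orbit of $t$ is dense in $\mathbb T$, as it is for almost every $t$. Then $w^2(2^mt)/\tilde w^2(2^mt)$ converges only if the two estimators coincide. Distinct estimators of the form (1) therefore have no asymptotic variance ratio at such a point.

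Although no two wavelets share a shape, the shapes that occur are dense. We need this for continuous families in order to prove Theorem 3.3.

**Theorem 4.2.** *Let $q\ge1$, and let $\mathcal G$ be a compact subset of a finite-dimensional space of real trigonometric polynomials with mean zero. For every sufficiently small $\epsilon>0$ and every $\delta>0$, there are admissible scaling functions $\varphi_g\in C^q$, $g\in\mathcal G$, such that $g\mapsto w_g^2$ is continuous in the uniform norm and*
$$\|(w_g^2-1)/\epsilon-g\|_\infty\le\delta\qquad\text{for all }g\in\mathcal G .$$

## 5. EXAMPLES AND DISCUSSION

### 5.1 The Four-Coefficient Daubechies Wavelet

For ${}_2\varphi$ the outer filter coefficients are $c_0=(1+\sqrt3)/4$ and $c_3=(1-\sqrt3)/4$. For $0\le u\le1$, reproduction of linear functions gives $\varphi(u)+\varphi(u+1)+\varphi(u+2)=1$ and $\varphi(u)-\varphi(u+2)=u-2c_3$. With $S(u)=1-3\varphi(u+1)$, it follows that

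$$w^2(u)=\tfrac13+\tfrac12(u-2c_3)^2+\tfrac16S(u)^2 .$$

The two-scale equation gives $S(u/2)=c_0S(u)+\theta$, where $\theta=\frac34-\sqrt3-3c_3u$. For $\frac12\le u\le1$ we have $|\theta|<.71$. Minimizing over the value of $S(u)$,

$$w^2(u)-w^2(u/2)\ge\tfrac38u^2-c_3u-\frac{\theta^2}{6(1-c_0^2)}>.185-.158>\frac1{40}.$$

The orbit of a nondyadic point visits $(\frac14,\frac12)$ infinitely often. So the stable set is exactly $\mathbb D$, and one may take $\delta=\frac1{40}$. We have not determined $F$ for ${}_N\varphi$ with $N\ge3$, and our proof gives no explicit value of $Q_L$.

### 5.2 The Role of Compact Support

Lack of translation invariance does not by itself cause instability. Let $b\ge0$ be a smooth even Meyer window, equal to 1 on $[-\frac13,\frac13]$, vanishing outside $[-\frac23,\frac23]$, and with $b(\xi)^2+b(1-\xi)^2=1$ on $[0,1]$. Let $G$ be the distribution function with density proportional to $b(\xi)b(1-\xi)$, and let $x_0$ be a zero of the Bessel function $J_0$. Put $\hat\varphi=be^{i\theta}$, where $\theta$ is odd and $2\theta=x_0(1-\cos2\pi G)$ on $[0,\infty)$.

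Then $\varphi$ is a real orthonormal scaling function in the Schwartz class, and its kernel is not a convolution kernel. Its variance function is $1+2\operatorname{Re}(a\,e(u))$, with

$$a=\int\hat\varphi(\xi)\hat\varphi(1-\xi)\,d\xi\ \propto\ \int_0^1e^{-ix_0\cos2\pi x}\,dx=0 .$$

Hence $w^2\equiv1$, and every point is stable.

### 5.3 Confidence Intervals and Bands

In the setting of Corollary 3.4, an interval centered at $\hat r(t)$ whose length is a constant multiple of $\sqrt{2^m/n}$ has no limiting coverage at any irrational $t$. The factor $w(2^mt)$ has to be retained.

Bull's (2013) limit theorem for the supremum of the stochastic error assumes that $w^2$ has a unique maximum on $\mathbb T$. This can fail for compactly supported wavelets of any finite smoothness. Apply Theorem 4.2 to $\cos4\pi u+y\cos2\pi u$, $|y|\le1$, with $\delta=\frac14$. The maxima of $w^2$ over $\{\|u\|\le\frac14\}$ and over $\{\|u\|\ge\frac14\}$ are in opposite order at $y=1$ and $y=-1$, so they agree for some $y$. Their common value is not attained at $\pm\frac14$, so there are two distinct maximizers.

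## 6. PROOFS

### 6.1 Proof of Theorem 3.1

For continuous $g:\mathbb T\to\mathbb R$, put

$$\Delta_mg(x)=g(2^{m+1}x)-g(2^mx),\qquad X(g)=\{x\in\mathbb T:\Delta_mg(x)=0\text{ for all }m\ge0\}.$$

The set $X(g)$ is compact, contains 0, and is mapped into itself by doubling.

**Lemma 6.1.** *Let $w^2$ come from a wavelet kernel. For each real $x$ there are an integer $M$ and a neighborhood of $x$ in which $y=x$ is the only solution of $\Delta_mw^2(y)=\Delta_mw^2(x)$, $0\le m\le M$.*

*Proof.* The germs at $x$ of the functions $f(2^m\cdot)$, $f\in V$, form a vector space. These spaces increase with $m$ by Definition 2.2(a), and their dimensions are bounded because the supports are compact. So their union has finite dimension $D$. Let $\mathbf f:\mathbb R\to\mathbb R^D$ have components whose germs form a basis of it.

There is a fixed bounded interval $J$ such that, for each $m$, some linear map $B_m:\mathbb R^D\to L^2(J)$ satisfies

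$$K(2^my,2^mx+\cdot)=B_m\mathbf f(y)$$

for $y$ in a neighborhood $N_m$ of $x$. In particular, $w^2(2^my)=\|B_m\mathbf f(y)\|_2^2$ on $N_m$.

Let $\lambda(h)=\int_Jvh(v)\,dv$. By Definition 2.2(b), $\lambda B_m\mathbf f(y)=2^m(y-x)$ on $N_m$. Independence of the germs gives $\lambda B_m=2^m\lambda B_0$ on all of $\mathbb R^D$. Therefore

$$2^m|y-x|\le C\|B_m\mathbf f(y)\|_2\qquad\text{for all }y\in N_0\text{ and all }m.\tag{2}$$

Note that (2) holds even when $y\notin N_m$.

The quadratic forms $q_m(z)=\|B_{m+1}z\|_2^2-\|B_mz\|_2^2$ lie in a finite-dimensional space, so all of them are linear combinations of $q_0,\dots,q_M$ for some $M$. Suppose that $y\in N_0\cap\dots\cap N_{M+1}$ solves the stated equations. Then $q_m(\mathbf f(y))=q_m(\mathbf f(x))$ for $m\le M$, and hence for all $m$. Summing over $m$,

$$\|B_m\mathbf f(y)\|_2^2=w^2(2^mx)+w^2(y)-w^2(x).$$

The right side is bounded, so (2) forces $y=x$. ∎

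**Lemma 6.2.** *(a) If $Y\subset\mathbb T$ is finite and $2Y\subset Y$, there is $\rho>0$ such that any $x$ with $\operatorname{dist}(2^mx,Y)<\rho$ for all $m\ge0$ belongs to $Y$.*

*(b) If $X(g)$ is finite, there is $\delta>0$ such that $\sup_m|\Delta_mg(x)|<\delta$ implies $x\in X(g)$. In particular, $X(g')\subset X(g)$ whenever $\|g'-g\|_\infty<\delta/2$.*

*Proof.* (a) Take $\rho<\frac14$ with $3\rho$ smaller than all distances between distinct points of $Y$. If $y_m\in Y$ is nearest to $2^mx$, then $\|y_{m+1}-2y_m\|<3\rho$, so $y_{m+1}=2y_m$. Hence $\|2^m(x-y_0)\|<\frac14$ for all $m$, which gives $x=y_0$.

(b) Take $\rho$ from (a) for $Y=X(g)$. On the compact set $\{\operatorname{dist}(\cdot,Y)\ge\rho\}$, the function $\sup_m|\Delta_mg|$ is positive and lower semicontinuous, so it is at least some $\delta>0$. If it is less than $\delta$ at $x$, it is less than $\delta$ at every $2^nx$, and (a) applies. ∎

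By Lemma 6.1, each point of the compact set $X(w^2)$ is isolated, so this set is finite. Let $F$ be the set of its periodic points. Part (a) of the theorem is then immediate. If the upper limit in (b) is less than the $\delta$ of Lemma 6.2, then $2^nt\in X(w^2)$ for some $n$, and so $t\in F+\mathbb D$.

For (c), let $\Omega$ be the set of accumulation points of $2^mt$ in $\mathbb T$. It is compact, and $2\Omega\subset\Omega$. Suppose that $w^2(\Omega)$ is finite. By continuity, each $\Delta_mw^2$ is then locally constant on $\Omega$, so $\Omega$ is finite by Lemma 6.1. Since $\operatorname{dist}(2^mt,\Omega)\to0$, Lemma 6.2(a) puts some $2^nt$ in $\Omega$. The orbit of $t$ is then finite, and $t$ is rational. ∎

### 6.2 Proof of Theorem 3.2

After an integer translation, the filter is $c_0,\dots,c_L$ with $c_0c_L\ne0$, and $[0,L]$ is the smallest interval supporting $\varphi$. Put $c(\zeta)=\sum c_k\zeta^k$ and $d(\zeta)=c(-\zeta)$. Orthonormality gives $c(\zeta)c(1/\zeta)+d(\zeta)d(1/\zeta)=4$, so $c$ and $d$ are coprime.

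Identify $\mathbb R^L$ with the polynomials of degree less than $L$, and with $\mathbb R[\zeta]/(d)$. For a Laurent polynomial $p$, define $T_0p$ and $T_1p$ by

$$c(\zeta)p(\zeta)=(T_0p)(\zeta^2)+\zeta\,(T_1p)(\zeta^2).\tag{3}$$

On $\mathbb R^L$ these are the matrices of Daubechies and Lagarias (1992). For $0\le y\le1$ let $\Phi(y)=\sum_{i=0}^{L-1}\varphi(y+i)\zeta^i$. Then

$$w^2(y)=|\Phi(y)|^2,\qquad\Phi\big((y+j)/2\big)=T_j\Phi(y),\quad j=0,1,\tag{4}$$

where $|\cdot|$ is the Euclidean norm. The next lemma is essentially the known local linear independence of the translates (Meyer 1991).

**Lemma 6.3.** *The maps $T_0,T_1$ are invertible on $\mathbb R^L$, the map $U=T_0^{-1}T_1$ is multiplication by $\zeta^{-1}$ modulo $d$, and the vectors $\Phi(y)$ span $\mathbb R^L$.*

*Proof.* If $T_jp=0$, then $c(\zeta)p(\zeta)=\pm d(\zeta)p(-\zeta)$. So $d$ divides $p$, and $p=0$. From (3),

$$T_0(\zeta^{-1}p)=T_1p,\qquad T_1(\zeta^{-1}p)=\zeta^{-1}T_0p,\qquad T_1d=0.\tag{5}$$

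Hence $Up=\zeta^{-1}(p-p(0)d/c_0)$.

The span of the $\Phi(y)$ is invariant under $T_0,T_1$ and so under their inverses. It is therefore an ideal of $\mathbb R[\zeta]/(d)$. If it were proper, some root $\rho\neq0$ of $d$ would satisfy $\sum_{i\in\mathbb Z}\rho^i\varphi(y+i)=0$ on $[0,1]$, and hence on $\mathbb R$. This contradicts orthonormality. ∎

Reproduction of linear functions provides linear forms with $\lambda_0\Phi(y)=1$ and $\lambda_1\Phi(y)=y$. By (4) and Lemma 6.3,

$$\lambda_0T_j^{-1}=\lambda_0,\qquad\lambda_1T_j^{-1}=2\lambda_1-j\lambda_0.\tag{6}$$

Fix $L$ and a binary sequence $(j_1,j_2,\dots)$, and let $x=\sum j_k2^{-k}$. Put $B_m=(T_{j_1}\cdots T_{j_m})^{-1}$. Now treat the filter as a variable. The functions $q_m=|B_{m+1}z|^2-|B_mz|^2$ belong to the Noetherian ring
$$\mathbb R[c_0,\dots,c_L,z_0,\dots,z_{L-1},1/\det(T_0T_1)].$$
So $q_0,\dots,q_M$ generate the ideal of all the $q_m$, for some $M$ *independent of the filter*. (This use of Hilbert's basis theorem is familiar in observability theory; see Sontag 1979.)

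Take any admissible filter of degree $L$, and any $y\in X(w^2)$ with a binary expansion beginning $j_1,\dots,j_{M+1}$. By (4), $q_m$ vanishes at $z=\Phi(y)$ for $m\le M$, and hence for all $m$. So $B_m\Phi(y)$ is bounded. By (6), $\lambda_1B_m\Phi(y)=2^m(y-x)+O(1)$, and thus $y=x$.

Each binary sequence therefore lies in a cylinder set that contributes at most one point to the union of the sets $X(w^2)$ over all admissible filters of degree $L$. Finitely many such cylinders cover $\{0,1\}^{\mathbb N}$, so this union is finite. Let $Q_L$ be an odd common denominator of its periodic points and of those arising for smaller degrees. ∎

### 6.3 Proof of Theorem 3.3

We use Theorem 4.2, whose proof in Section 6.6 is independent of this one. Let $Q$ be a common denominator of $F$, and put $g_*(u)=\sin2\pi Qu$. The set $Y=X(g_*)$ contains $F$. It is finite, because $\Delta_0g_*$ is a nonzero trigonometric polynomial. By Lemma 6.2 there is $\delta_0>0$ such that $X(g)\subset Y$ whenever $\|g-g_*\|_\infty<\delta_0$.

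For $x\in Y$, choose a real trigonometric polynomial $p_x$ of mean zero that equals 1 at $x$ and 0 elsewhere on $Y$. For $y\in[-\rho,\rho]^Y$ put $g_y=g_*+\sum_xy_xp_x$, with $\rho$ so small that $\|g_y-g_*\|_\infty<\delta_0/2$. Choose $y^*\in[-\rho/2,\rho/2]^Y$, vanishing on $F$, such that the numbers $g_*(x)+y_x^*$, $x\in Y\setminus F$, are distinct and nonzero.

Theorem 4.2 gives admissible $C^q$ scaling functions with $(w_y^2-1)/\epsilon=g_y+h_y$, where $h_y$ depends continuously on $y$ and $\|h_y\|_\infty<\min(\rho,\delta_0)/2$. By Brouwer's theorem, the map $y\mapsto y^*-h_y|_Y$ has a fixed point in the cube. At that point, $g=g_y+h_y$ equals $g_*+y^*$ on $Y$, and $X(g)\subset Y$.

The function $g$ vanishes on $F$, while $g(2x)\ne g(x)$ for $x\in Y\setminus F$. Hence $X(w_y^2)=X(g)=F$. By Section 6.1, the stable set is $F+\mathbb D$. ∎

### 6.4 Proof of Corollary 3.4

Write $\hat r(t)=\sum b_iY_i$. For large $n$ we have $\sum b_i=1$, $\sum|b_i|=O(1)$, and $b_i=0$ unless $|i/n-t|=O(2^{-m})$. The bias is thus $O(2^{-m\gamma})$, which is negligible.

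Uniform continuity of $K$ gives $n2^{-m}\sum b_i^2=w^2(2^mt)+o(1)$, and $\max b_i^2/\sum b_i^2=O(2^m/n)\to0$. The Lindeberg theorem yields the first assertion. The limit laws of $Z_n$ are therefore the $N(0,\sigma^2v)$ with $v$ an accumulation point of $w^2(2^mt)$, and Theorem 3.1 applies. ∎

### 6.5 Proof of Theorem 4.1

Normalize both functions as in Section 6.2, and mark the objects belonging to $\tilde\varphi$ with a tilde. Let $\Gamma$ be the group generated by $T_0,T_1$.

*Step 1: Extending the identity.* Consider the polynomials of degree at most 2 on $\mathbb R^L\times\mathbb R^{\tilde L}$ that vanish at $(\Phi(y),\tilde\Phi(y))$ for all $y\in[0,1]$. Composition with $T_j\oplus\tilde T_j$ maps this finite-dimensional space injectively into itself, and so onto itself. The hypothesis holds on some dyadic subinterval of $[0,1]$. Hence the space contains the composition of $|z|^2-\alpha|\tilde z|^2-\beta$ with some product of these maps. It follows that

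$$|S\Phi(y)|^2=\alpha|\tilde S\tilde\Phi(y)|^2+\beta,\qquad0\le y\le1,\tag{7}$$

whenever $S$ is a word in $T_0^{\pm1},T_1^{\pm1}$ and $\tilde S$ is the same word in $\tilde T_0^{\pm1},\tilde T_1^{\pm1}$.

*Step 2: A rank-one perturbation of the identity.* Let $\ell p=p(0)$, so that $\ell\Phi(y)=\varphi(y)$ and $\ell T_0=c_0\ell$. Let $d_2=T_0d$, so that $d_2(\zeta^2)=d(\zeta)d(-\zeta)$. By (5), $T_1Up=\zeta^{-1}(T_0p-p(0)d_2/c_0)$. Therefore

$$R:=U^{-1}T_1UT_0^{-1}=I+a\ell,\qquad a=(c_Ld-d_2)/c_0^2\in\mathbb R^L,\qquad1+\ell a=c_L/c_0 .$$

For a root $\rho$ of $d$, we have $a(\rho)=0$ exactly when $\rho$ is the square of a root of $d$.

Some root of $d$ lies off the unit circle. Otherwise $c$ would be palindromic, since $c(1)\ne0$. Then $\varphi$ would be symmetric, which happens only for the Haar function (Daubechies 1992, sec. 8.1). A root with the least positive value of $|\log|\rho||$ is not the square of a root, so $a\ne0$.

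*Step 3: Some $S\in\Gamma$ has $\langle Sa,S\Phi(0)\rangle\ne0$.* Suppose not. The inner product then vanishes on the semigroup $\overline{\mathbb R\Gamma}$, the closure of the scalar multiples of elements of $\Gamma$. Let $W$ be the smallest subspace containing $a$ and invariant under $T_0,T_1$. It is invariant under $\Gamma$.

We claim that every rank-one element $x\ell_*$ of $\overline{\mathbb R\Gamma}$ vanishes on $W$. Such an element gives $\ell_*(Sa)\,\ell_*(S\Phi(0))=0$ for all $S\in\Gamma$. By Lemma 6.3, continuity, and (4), there is a product $S_1$ of $T_0$'s and $T_1$'s such that $\ell_*S_1\Phi$ has no zero on $[0,1]$. For every such product $S_2$, including the empty one, $S_2\Phi(0)$ lies on the curve $\Phi$, so $\ell_*S_1S_2a=0$. Thus $\ell_*$ vanishes on $S_1W=W$, as claimed.

We now find a rank-one element that does not vanish on $W$. Note that if $p\ne0$, then $\ell U^kp\ne0$ for $k$ equal to the order of $p$ at 0. Let $\Gamma_1$ be the subgroup of $\Gamma$ consisting of its elements of the form $I+x\ell$.

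If $\Gamma_1$ is unbounded, then $\overline{\mathbb R\Gamma}$ contains $x\ell$ for some $x\ne0$. This map is nonzero at some $U^ka\in W$, a contradiction.

Suppose that $\Gamma_1$ is bounded. Boundedness of $\{R^n:n\in\mathbb Z\}$ forces $c_L/c_0=-1$. The product of the roots of $d$ then has modulus 1, so $d$ has roots both inside and outside the unit circle. Put $R'=T_0RT_0^{-1}=I+a'\ell$, where $a'=T_0a/c_0$. Since $\ell a=\ell a'=-2$, we have $(RR')^n=I+n(a'-a)\ell$. Hence $T_0a=c_0a$.

By (3), every root $\rho$ of $d$ now satisfies $2c_0a(\rho^2)=c(\rho)a(\rho)$, with $c(\rho)\ne0$. Together with Step 2, this shows that every common root of $a$ and $d$ is the square of a common root. There are finitely many roots, so all common roots lie on the unit circle.

Let $P_\pm$ be limit points of $U^{\pm n}$, normalized to have norm 1, as $n\to\infty$. They are multiplications by nonzero elements of $\mathbb R[\zeta]/(d)$. Decompose $\mathbb C[\zeta]/(d)$ according to the roots of $d$. Then $P_+$ is supported at roots inside the circle and $P_-$ at roots outside it, and $a$ is invertible in each of those components. So $P_-P_+=0$ and $P_\pm a\ne0$. The element

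$$P_-RP_+=(P_-a)\,\ell P_+$$

of $\overline{\mathbb R\Gamma}$ has rank one. It is nonzero at some $U^ka\in W$, because $\ell P_+U^ka=\ell U^k(P_+a)$. This contradiction completes Step 3.

*Step 4: The functions are proportional on $[0,1]$.* Take $S$ from Step 3, and subtract (7) for $S$ from (7) for $SR$. The result is

$$\varphi(y)h(y)=\alpha\tilde\varphi(y)\tilde h(y),\qquad h(y)=2\langle Sa,S\Phi(y)\rangle+|Sa|^2\varphi(y),$$

where $h,\tilde h$ are continuous and $h(0)\ne0$. So near 0 we have $\varphi=C\tilde\varphi$, with $C=\alpha\tilde h/h$ continuous.

On $[0,1]$ we have $\varphi(y/2)=c_0\varphi(y)$, and $\varphi$ is not identically zero there. Hence $\alpha\ne0$. The hypothesis is thus symmetric in the two functions, and we may assume from the start that $|c_0|\ge|\tilde c_0|$. For $y\in[0,1]$,

$$(c_0/\tilde c_0)^n\varphi(y)=C(2^{-n}y)\tilde\varphi(y)\to C(0)\tilde\varphi(y).$$

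This forces $c_0=\tilde c_0$ and $\varphi=C(0)\tilde\varphi$ on $[0,1]$.

*Step 5: The functions are equal.* Let $\tilde V^+$ consist of all sums $\sum_{k\ge0}b_k\tilde\varphi(\cdot-k)$. Suppose that $\varphi$ agrees with a member of $\tilde V^+$ on $(-\infty,x]$. Then $\varphi(\cdot/2)$ does so on $(-\infty,2x]$. The same is then true of $\varphi=\sum_{k\ge0}\gamma_k\varphi((\cdot-k)/2)$, where $\sum\gamma_k\zeta^k=1/c(\zeta)$.

By Step 4 we may start at $x=1$, so agreement holds on every half-line $(-\infty,x]$. Orthonormality and compact support now give $\varphi=\sum b_k\tilde\varphi(\cdot-k)$ with finitely many terms and with $|\sum b_k\zeta^k|=1$ on the unit circle. Such a polynomial is a monomial, and its coefficient is 1 because both functions have integral 1. ∎

### 6.6 Proof of Theorem 4.2

We first realize $1+\epsilon g$ exactly by perturbing the Shannon filter, and then pass to finite filters.

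*Step 1: Masks.* Put $p=5(q+2)$. Call a measurable 1-periodic function $H$ a *mask* if, almost everywhere and for some constant $C$,

$$H(-\xi)=\overline{H(\xi)},\qquad|H(\xi)|^2+|H(\xi+\tfrac12)|^2=1,\tag{8}$$

$$|H(\xi)|\le|\sqrt3\cos\pi\xi|^p,\qquad|H(\xi)-1|\le C|\xi|.\tag{9}$$

Define $\hat\varphi(\xi)=\prod_{j\ge1}H(\xi/2^j)$ and

$$Z(\omega,u)=\Big|\sum_{\xi\in\omega+\mathbb Z}\hat\varphi(\xi)e(\xi u)\Big|^2,\qquad W_H(u)=\int_{\mathbb T}Z(\omega,u)\,d\omega .$$

For $|\xi|\ge1$, choose $J$ with $\frac14\le|\xi|2^{-J}<\frac12$. Then $\prod_{j=1}^J|\cos(\pi\xi/2^j)|\le\sqrt2\,2^{-J}$. Since $|H|\le1$ and $\sqrt3/2<2^{-1/5}$, we obtain $|\hat\varphi(\xi)|\le C_p(1+|\xi|)^{-q-2}$.

Suppose that masks $H_n$ with a common constant $C$ converge to $H$ almost everywhere. Then $\hat\varphi_n\to\hat\varphi$ almost everywhere, and dominated convergence gives

$$\|W_{H_n}-W_H\|_\infty\to0.\tag{10}$$

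If a mask is a trigonometric polynomial, then $\varphi$ is real, compactly supported, and of class $C^q$. By (8) and (9), $H$ has no zero in $[-\frac16,\frac16]$, which implies that the translates of $\varphi$ are orthonormal (Daubechies 1992, cor. 6.3.2). So $\varphi$ is admissible, and $W_H=w^2$ by the Poisson and Parseval formulas.

*Step 2: The perturbation.* Let $\Pi=\{\|\xi\|<\frac14\}$ and $\Sigma=\{\|\xi\|>\frac14\}$. We use masks of the form

$$H(\xi)=1_\Pi(\xi)\sqrt{1-|h(\xi+\tfrac12)|^2}+h(\xi),\tag{11}$$

with $h$ smooth and supported in $\Sigma$. Fix a nonzero smooth function $\chi$, supported in $[-1,1]$, with $0\le\chi\le1$.

Let $k\ge1$ and $\xi\in[k+\frac13,k+\frac25]$. No $\xi/2^j$, $j\ge1$, lies in $\frac14\mathbb Z$. So the indices $1\le j_1<\dots<j_\nu$ for which $\xi/2^j\in\Sigma$ depend only on $k$. Moreover, $2^{j_1-1}$ is the largest power of 2 dividing $k$. Fix $\eta_k\in(0,\frac14]$ smaller than all the values $|\cos(\pi\xi/2^{j_i})|^p$.

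A *block* consists of an integer $k\ge1$, phases $\theta\in\mathbb T^\nu$, and an interval $I=[\alpha-s,\alpha+s]\subset(k+\frac13,k+\frac25)$. Write $I_j=2^{-j}I$ modulo 1. Take finitely many blocks whose centers $\alpha$, together with 1, are linearly independent over $\mathbb Q$. If the widths $s$ are small, all the arcs $\pm I_j$ and $\pm I_j+\frac12$, $0\le j\le j_\nu$, of all the blocks are pairwise disjoint. For each block set

$$h\big(2^{-j_i}(\alpha+sv)\big)=\eta_k\chi(v)e(\theta_i),\qquad|v|\le1,\quad1\le i\le\nu .$$

Extend $h$ periodically with $h(-\xi)=\overline{h(\xi)}$, and by zero elsewhere. Then (11) is a mask.

*Step 3: Computing $W_H$.* We may ignore dyadic $\omega$. Each $\xi\in\omega+\mathbb Z$ defines a path $(\xi/2^j)_{j\ge0}$ in $\mathbb T$ starting at $\omega$. Its weight $\hat\varphi(\xi)$ is the product of the values of $H$ at the points it enters.

At each step a path chooses between two halves, one in $\Pi$ and one in $\Sigma$. Call the points of the arcs $\pm I_{j_i-1}$ *forks*. Away from a fork, a path of nonzero weight must step into $\Pi$, with factor 1. It cannot enter $\pm I_0$, where $H=0$. So it can meet a fork only if it starts in some $\pm I_j$ with $0\le j<j_\nu$. For all other $\omega$ there is a single path, of weight 1, and $Z(\omega,u)=1$.

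Now let $\omega=2^{-j}\xi$, with $\xi=\alpha+sv\in I$ and $0\le j<j_\nu$. Put $\rho=\eta_k\chi(v)$, and let $l$ be the least index with $j_l>j$. A path of nonzero weight follows $I_j,I_{j+1},\dots$. Either it reaches $I_{j_\nu}$, or it turns off into $I_{j_i}+\frac12$ for some $i\ge l$. In both cases it meets no further fork.

The path that turns off at index $i$ belongs to the number $2^{-j}(\xi-k_i)$, where $k_i$ is the multiple of $2^{j_i-1}$ nearest to $\xi$. The $k_i$ depend only on $k$, and $k_1=k$. Setting $k_{\nu+1}=0$ for the remaining path, we get

$$Z(\omega,u)=\Big|\sum_{i=l}^{\nu+1}\kappa_i\,\rho^{\,i-l}\,e\big(\theta_l+\dots+\theta_{i-1}-2^{-j}k_iu\big)\Big|^2,\tag{12}$$

where $\kappa_i=\sqrt{1-\rho^2}$ for $i\le\nu$ and $\kappa_{\nu+1}=1$. The right side does not involve $\alpha$ or $s$; call it $Z_j(v,u)$. Since $Z(-\omega,u)=Z(\omega,u)$,

$$W_H=1+\sum_{\text{blocks}}s\,P_{k,\theta},\qquad P_{k,\theta}(u)=2\sum_{0\le j<j_\nu}2^{-j}\int_{-1}^1\big(Z_j(v,u)-1\big)\,dv.\tag{13}$$

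*Step 4: The blocks generate every shape.* For fixed $k$, the $P_{k,\theta}$ are real trigonometric polynomials of bounded degree, continuous in $\theta$. The average of (12) over $\theta$ is 1, so $P_{k,\theta}$ has average zero over $\theta$. A linear form that is nonnegative on all the $P_{k,\theta}$ must therefore vanish on them. Hence the convex cone that they generate equals their linear span.

By (12), the Fourier coefficient of $P_{k,\theta}$ at $e(\theta_1+\dots+\theta_\nu)$ is a positive multiple of

$$\sum_{j\ge0:\;2^j\mid k}2^{-j}e(2^{-j}ku).$$

Its real and imaginary parts lie in the span. By induction on $k$, every real trigonometric polynomial of mean zero is a finite positive combination of polynomials $P_{k,\theta}$.

Write the elements of $\mathcal G$ in a basis as $g=\sum y_ig_i$, with $|y_i|<B$. Then $\epsilon g=\sum\epsilon(B+y_i)g_i+\sum\epsilon B(-g_i)$. Expand each $\pm g_i$ as a positive combination, and give each term its own block and center. The resulting widths are positive, affine in $g$, and $O(\epsilon)$. For small $\epsilon$, (13) gives masks (11) with $W_H=1+\epsilon g$ exactly, and with $h$ depending continuously on $g$ in $C^p$.

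*Step 5: Passing to finite filters.* In (11), replace $1_\Pi$ by a smooth nonnegative function that satisfies (8) and differs from $1_\Pi$ only within distance $\tau$ of $\pm\frac14$. The supports of the functions $h$ stay away from $\frac14\mathbb Z$. So for small $\tau$ we obtain smooth masks $H_g$, equal to 1 on a fixed neighborhood of 0, with $|H_g(\xi)|\le|\frac32\cos\pi\xi|^p$. By (10) and compactness of $\mathcal G$, we can fix $\tau$ so that $\|W_{H_g}-1-\epsilon g\|_\infty\le\epsilon\delta/2$ for all $g$.

Theorem A.1 now provides trigonometric polynomials $H_{g,n}$. Taylor's formula at $\frac12$ gives $|H_{g,n}-H_g|\le o(1)|\cos\pi\xi|^p$, uniformly in $g$. For large $n$ they are therefore masks with a common constant $C$. By (10), their variance functions are continuous in $g$ and converge to $W_{H_g}$ uniformly in $g$. Taking $n$ large completes the proof. ∎

## APPENDIX: APPROXIMATION BY FINITE FILTERS

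The density of polynomial loops is classical (Pressley and Segal 1986). Lawton (2004) combined it with interpolation of derivatives to approximate conjugate quadrature filters. We prove the version needed here, which has real coefficients and a parameter.

**Theorem A.1.** *Let $g\mapsto H_g$ be a continuous map from a compact metric space into $C^p(\mathbb T)$. Suppose that each $H_g$ satisfies (8) and is within uniform distance $\frac14$ of a nonnegative function. Then there are trigonometric polynomials $H_{g,n}$, satisfying (8) and continuous in $g$ in the $C^p$ norm, that converge to $H_g$ in $C^p$ uniformly in $g$. They have the same derivatives of orders $0,\dots,p$ as $H_g$ at $0$ and at $\frac12$.*

*Proof.* Put $m_\pm(\xi)=(1\pm e(-\xi))/2$. The formula

$$H(\xi)=A(2\xi)m_+(\xi)+B(2\xi)m_-(\xi)\tag{A.1}$$

matches solutions of (8) with loops
$$\Lambda=\begin{pmatrix}A&B\\-\bar B&\bar A\end{pmatrix}:\mathbb T\to SU(2),\qquad\Lambda(-\xi)=\overline{\Lambda(\xi)}.$$
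Here $A(2\xi)=\overline{m_+(\xi)}H(\xi)+\overline{m_-(\xi)}H(\xi+\frac12)$. Since $\operatorname{Re}m_\pm\ge0$, the loop $\Lambda_g$ of $H_g$ has $\operatorname{Re}A\ge-\frac12$, so $-1$ is never an eigenvalue. Its principal logarithm $X_g$ is thus a continuous function of $g$, with values in the space $\mathfrak g$ of $C^p$ maps $X:\mathbb T\to\mathfrak{su}(2)$ such that $X(-\xi)=\overline{X(\xi)}$.

Call $J\in\mathfrak g$ *elementary* if it is a trigonometric polynomial with $J^2=-I$. Then $\exp(yJ)=I\cos y+J\sin y$ is also a trigonometric polynomial. The matrices

$$J_k=\begin{pmatrix}0&e(k\xi)\\-e(-k\xi)&0\end{pmatrix},\qquad k\in\mathbb Z,$$

and their conjugates by real rotations are elementary. They span all trigonometric polynomials in $\mathfrak g$, because a rotation through $\pi/4$ carries $J_k-J_{-k}$ to $\pm2i\sin(2\pi k\xi)\operatorname{diag}(1,-1)$.

Approximate $X_g$ by a Fejér mean, and write this mean as $\sum b_i(g)J^{(i)}$, with elementary $J^{(i)}$ and continuous real $b_i$. By the Lie product formula in the Banach algebra of $C^p$ matrix functions, $\big(\prod_i\exp(b_i(g)J^{(i)}/N)\big)^N$ converges to its exponential, uniformly in $g$. This gives polynomial loops $\Lambda_{g,n}\to\Lambda_g$, continuous and uniformly convergent in $g$.

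Let $\mathcal TX$ be the Taylor polynomial of order $p$ of $X$ at 0. By density, there are elementary $E_1,\dots,E_D$ whose images form a basis of the finite-dimensional space $\mathcal T\mathfrak g$. With $R(y)=\prod_i\exp(y_iE_i)$, the map $y\mapsto\mathcal T\log R(y)$ is a local diffeomorphism at 0. For large $n$ we can therefore solve

$$\mathcal T\log R(y)=\mathcal T\log(\Lambda_{g,n}^{-1}\Lambda_g),$$

with $y$ continuous in $g$ and tending to 0 uniformly. The polynomial loops $\Lambda_{g,n}R(y)$ converge to $\Lambda_g$ and agree with it to order $p$ at 0. Inserting their first rows in (A.1) gives $H_{g,n}$. ∎
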